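# Universal Consistency of Regression Estimates under Pairwise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract** By Etemadi's theorem, pairwise independence is enough for the strong law of large numbers. We ask whether it is also enough for universal $L_2$-consistency of local averaging regression estimates. For $k_n$-nearest neighbor estimates in $\mathbb R^d$, with $k_n/n\to0$, square integrable responses and no distance ties, we give necessary and sufficient conditions. The $L_2$ error tends to zero for all pairwise independent identically distributed data in the mean if and only if $\liminf k_n/n^{1/2}>0$, in probability if and only if $\liminf k_n/n^{1/4}>0$, and, for nondecreasing $k_n$, almost surely if and only if $\sum k_n^{-4}<\infty$. Nadaraya-Watson estimates with the usual compactly supported kernels and the usual bandwidth conditions are not universally consistent for such data. They are consistent in the mean under a fourth moment of the response, and no moment of smaller order suffices, even for convergence in probability.

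## 1 Introduction

Let $X$ be a $d$-dimensional random vector with distribution $\mu$, let $Y$ be a real response, and let $m(x):=\mathbf E\{Y|X=x\}$. An estimate $m_n$ of $m$, computed from copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, has the $L_2$ error
$$J_n:=\int|m_n(x)-m(x)|^2\mu(dx).$$
Suppose that the copies are independent and $\mathbf EY^2<\infty$. The $k_n$-nearest neighbor estimate with $k_n/n\to0$ then satisfies $\mathbf EJ_n\to0$ if $k_n\to\infty$ (Stone (1977)), and $J_n\to0$ almost surely (a.s.) if $k_n/\log n\to\infty$ (Devroye et al. (1994)). For kernel estimates, convergence in the mean is due to Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

Walk (2010) treats strong consistency theorems as generalizations of Kolmogorov's strong law, with the monotonicity argument of Etemadi (1981) as one of two main tools; see also Walk (2008) and Hansmann, Kohler and Walk (2019). A striking feature of Etemadi's theorem is that it requires only *pairwise* independence. Do its generalizations share this feature?

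This question does not seem to have been studied. Irle (1997) and Walk (2010) prove consistency under mixing conditions, and Gao, Hou and Lin (2026) study nearest neighbor distances under such conditions. Pairwise independence does not imply mixing. Kulkarni and Posner (1995) allow arbitrary predictors, with conditionally independent responses and a smooth regression function. Fourth moments and the condition $\sup n/k_n^2<\infty$, both of which appear below, also occur among the sufficient conditions of Györfi et al. (2026) for a different problem, that of predictors in a metric space.

The answer depends on the estimate and on the type of convergence. The reason is that $n$ pairwise independent points can leave an almost empty region of probability $n^{-1/2}$, and a response of size nearly $n^{1/2}$ can be placed alone in it. Its contribution to the error of the nearest neighbor estimate is then nearly $n^{1/2}/k_n^2$.

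Section 2 shows, by a routine use of Etemadi's argument, that pointwise consistency of nearest neighbor estimates with $k_n\sim cn^\beta$, $0<\beta<1$, is preserved (Theorem 1). Section 3 states the main result, the three criteria for $L_2$-consistency (Theorem 2), and proves their sufficiency. Besides Stone's cones, the proof uses a uniform bound on nearly empty balls (Lemma 2) and a covering inequality for arbitrary atomless measures (Lemma 3). Section 4 proves necessity and gives the corresponding $L_1$ criteria (Corollary 1). Section 5 determines the moment condition for Nadaraya-Watson estimates with compactly supported kernels (Theorem 3).

## 2 Pointwise consistent nearest neighbor estimates

A *pairwise independent sample* is a sequence of pairwise independent random vectors $(X_i,Y_i)$, $i\in\mathbb N$, each distributed as $(X,Y)$. For $1\le k\le n$ let $A_i=A_i(n,k)$ be the set of those $x$ for which $X_i$ is one of the $k$ nearest neighbors of $x$ among $X_1,\dots,X_n$. Set
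$$m_{n,k}(x):=\frac1k\sum_{i=1}^nY_i1_{A_i}(x),\qquad m_n:=m_{n,k_n}.$$
In Sections 2–4 we assume $k_n/n\to0$ and the usual condition that excludes ties,
$$\mu\{z:\|z-x\|=r\}=0\quad\text{for all }x\in\mathbb R^d,\ r\ge0.\tag{1}$$
It can always be enforced by appending independent uniform components to the predictors (see Györfi et al. (2002), pp. 86, 87).

Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$, where $S_{x,\infty}:=\mathbb R^d$. For $\delta>0$,
$$B_\delta(x):=\{z:\mu(S_{x,\|z-x\|})\le\delta\}$$
is a closed ball of measure $\min\{\delta,1\}$. Partition $\mathbb R^d\setminus\{0\}$ into $\gamma=\gamma(d)$ Borel cones such that unit vectors in the same cone have distance at most $1/4$. If $x-z$ lies in the cone $\Gamma$, put
$$Q(z,x):=\{y\in z+\Gamma:\|y-z\|\le\|x-z\|\},\qquad s(z,x):=\mu(Q(z,x)),$$
and let $s(x,x):=0$. Parts a) and c) of the following lemma are Stone's (1977) cone argument.

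**Lemma 1.** *a) $\mu\{x:s(z,x)\le t\}\le\gamma t$ for all $z$ and $t\ge0$.*

*b) The open ball with center $x$ and radius $\|x-z\|$ contains $Q(z,x)$. It also contains $Q(y,u)$ whenever $y,u\in Q(z,x)$, $y\ne u$ and $\|y-z\|\le\|u-z\|$.*

*c) $\mu\{x:z\in B_\delta(x)\}\le\gamma\delta$ for all $z$ and $\delta>0$.*

*Proof.* a) On $z+\Gamma$, the function $s(z,\cdot)$ is the distribution function of the distance from $z$ under $\mu|_{z+\Gamma}$, evaluated at that distance. So each cone contributes at most $t$.

b) For $u\in Q(z,x)$ one has $\|u-x\|\le\|x-z\|-\frac34\|u-z\|$. Hence the open ball contains $S_{u,\|u-z\|/2}$. Every point of $Q(y,u)$ lies on a segment from $y$ to a point whose distance from $u$ is at most $\|u-y\|/4\le\|u-z\|/2$. Convexity gives the assertion.

c) By b), $z\in B_\delta(x)$ implies $s(z,x)\le\delta$. Apply a). □

**Theorem 1.** *Let the sample be pairwise independent and $0<\beta<1$. Assume either that $Y$ is bounded and $\liminf k_n/n^\beta>0$, or that $\mathbf E|Y|<\infty$ and $k_n/n^\beta\to c\in(0,\infty)$. Then $m_n(x)\to m(x)$ a.s. for $\mu$-almost all $x$.*

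*Proof.* We may assume $Y\ge0$. Fix $a>1$ and put $n_j:=\lfloor a^j\rfloor$. For large $n$ with $n_j\le n<n_{j+1}$, let $\delta^-$ be the largest integer power of $a$ with $n_{j+1}\delta^-\le k_n/a$, and $\delta^+$ the smallest with $n_j\delta^+\ge ak_n$. Let $\mathcal G$ be the set of all pairs $(N,\delta)\in\{n_j,n_{j+1}\}\times\{\delta^-,\delta^+\}$ obtained in this way. Along $\mathcal G$ we have $\delta\to0$ and $t:=N\delta\to\infty$. We claim that, along $\mathcal G$,
$$\frac{W(N,\delta,x)}{N\delta}\to m(x)\quad\text{a.s. for $\mu$-almost all }x,\qquad W(N,\delta,x):=\sum_{i\le N}Y_i1_{\{X_i\in B_\delta(x)\}}.\tag{2}$$

Let $W^*$ be the same sum with $Y_i1_{\{Y_i\le t\}}$ in place of $Y_i$. Pairwise independence and Lemma 1c give
$$\int\big(P\{W\ne W^*\}+\mathbf{Var}\{W^*/t\}\big)\,d\mu\le\gamma\,\mathbf E\min\{t,Y^2/t\}.$$
The right side is summable over $\mathcal G$. In the first case, the values of $t$ belonging to $N=n_j$ are distinct terms of a geometric progression and are at least $\mathrm{const}\cdot a^{\beta j}$. In the second case, boundedly many pairs have $t\in[2^i,2^{i+1})$, and $\sum_i\min\{2^i,2^{-i}Y^2\}\le4Y$.

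It remains to consider $\mathbf EW^*/t$. For $x$ in the support of $\mu$ the radius of $B_\delta(x)$ tends to zero. The Lebesgue-Besicovitch differentiation theorem, applied to $m$ and to $\mathbf E\{Y1_{\{Y\le L\}}|X=\cdot\}$ for $L\in\mathbb N$, therefore gives $\mathbf EW^*/t\to m(x)$ for $\mu$-almost all $x$. This proves (2).

By (2) with $Y=1$, eventually $B_{\delta^-}(x)$ contains fewer than $k_n$ of $X_1,\dots,X_n$ and $B_{\delta^+}(x)$ contains more. Then
$$W(n_j,\delta^-,x)\le k_nm_n(x)\le W(n_{j+1},\delta^+,x).$$
So all limit points of $m_n(x)$ lie in $[a^{-3}m(x),a^3m(x)]$. Let $a\downarrow1$ along a sequence. □

Under independence, the second case is due to Walk (2008). In the first case, Fubini's theorem and bounded convergence give $J_n\to0$ a.s. and in the mean. The thresholds in the next section are thus caused by unbounded responses.

## 3 $L_2$-consistent nearest neighbor estimates

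In the following theorem, *universally* means: for every pairwise independent sample satisfying (1) and $\mathbf EY^2<\infty$.

**Theorem 2.** *Let $d\ge1$, $1\le k_n\le n$ and $k_n/n\to0$.*

*a) $\mathbf EJ_n\to0$ holds universally if and only if $\liminf k_n/n^{1/2}>0$.*

*b) $J_n\to0$ in probability holds universally if and only if $\liminf k_n/n^{1/4}>0$.*

*c) For nondecreasing $(k_n)$, $J_n\to0$ a.s. holds universally if and only if*
$$\sum_{n=1}^\infty\frac1{k_n^4}<\infty.$$

*Whenever one of these conditions fails, there is a counterexample in which $X$ is uniform on a segment and $Y$ is independent of $X$.*

*Remark 1.* For $k_n=\lceil n^\beta\rceil$, $0<\beta<1$, the three conditions are $\beta\ge1/2$, $\beta\ge1/4$ and $\beta>1/4$. For $1/4<\beta<1/2$ the strong law of Devroye et al. (1994) therefore extends to pairwise independent samples, while Stone's theorem does not.

We need three lemmas. Unless stated otherwise, $C$ denotes constants depending only on $d$.

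**Lemma 2.** *Let $N\in\mathbb N$ and $w>0$. There is an event $\Omega(N,w)$ of probability at least $1-4\gamma/(Nw^2)$ on which the following holds for all $x,z$. If $s(z,x)\ge(\gamma+1)w$, then the open ball with center $x$ and radius $\|x-z\|$ contains at least $Nw/2$ of the points $X_1,\dots,X_N$. For $w\ge1$ one can take the sure event.*

*Proof.* For $w\ge1$ there are no such $x,z$. Let $w<1$. For a point $y$ and a cone $\Gamma$ put $V(y,\Gamma):=\{v\in y+\Gamma:\|v-y\|<r\}$, where $r$ is the smallest finite radius for which this set has measure $w$, if there is one. Call $y$ *deficient* if one of the sets $V(y,\Gamma)$ contains fewer than $Nw/2$ of $X_1,\dots,X_N$.

By Chebyshev's inequality, a given $y$ is deficient with probability at most $4\gamma/(Nw)$. Let $\Omega(N,w)$ be the event that the deficient points have measure less than $w$. The probability bound follows from Fubini's theorem and Markov's inequality.

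Suppose that this event occurs and $s(z,x)\ge(\gamma+1)w$. By (1), a sphere about $z$ splits $Q(z,x)$ into an inner part of measure $w$ and an outer part of measure at least $\gamma w$. The inner part contains a point $y$ that is not deficient. For some $\Gamma$, the points $u$ of the outer part that lie in $y+\Gamma$ have measure at least $w$. Hence $V(y,\Gamma)$ exists and is contained in the union of the corresponding sets $Q(y,u)$. By Lemma 1b it lies in the open ball. □

For $\kappa>0$ put $w:=\kappa^2/N$ and $\Omega_{N,\kappa}:=\bigcap_{l\ge0}\Omega(N,2^lw)$. Then
$$P(\Omega_{N,\kappa}^c)\le6\gamma N/\kappa^4,\tag{3}$$
and $\Omega_{N,\kappa}$ is the sure event if $\kappa^2\ge N$. On $\Omega_{N,\kappa}$,
$$\mu(A_i(n,k))\le C\,\frac{\kappa^2+k}N\qquad\text{for all }n\ge N\text{ and }i,k\le n.\tag{4}$$
To see this, take the smallest $l\ge0$ with $k\le2^l\kappa^2/2$. If $x\in A_i$, fewer than $k$ sample points are strictly closer to $x$ than $X_i$ is. Thus $s(X_i,x)<(\gamma+1)2^lw$, and Lemma 1a gives (4).

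The next lemma provides truncation levels adapted to balls. It is an inequality of Carleson embedding type, and its proof combines the selection arguments of Vitali and Besicovitch.

**Lemma 3.** *Let $Y\ge0$, $\mathbf EY^2<\infty$, $0<g\le1$ and $0<\lambda<1$. Let $(\delta_j)$, $(v_j)$ be finite or infinite positive sequences such that $\delta_{j+1}\le\delta_j$ and $\varepsilon_j:=v_j/\delta_j$ satisfies $\varepsilon_{j+1}\le\lambda\varepsilon_j$. Let $D_j(x)$ be closed balls with center $x$ and measurable radii in $[0,\infty]$ such that*
$$\mu(D_j(x))\le\delta_j\quad(x\in\mathbb R^d),\qquad\mu\{x:z\in\operatorname{int}D_j(x)\}\le\gamma(\gamma+1)g\delta_j\quad(z\in\mathbb Q^d).\tag{5}$$
*Then there are measurable functions $T_j\ge0$, each determined by $D_j$, $v_j$ and the distribution of $(X,Y)$, with*
$$\mathbf E\big\{(Y-T_j(x))_+1_{\{X\in D_j(x)\}}\big\}\le v_jT_j(x),\tag{6}$$
$$\sum_j\varepsilon_j\int T_j^2\,d\mu\le C(d,\lambda)\,g\Big(1+\log\frac1g\Big)\mathbf EY^2.\tag{7}$$

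*Proof.* In the first step we show, for every measure $\nu\le\mu$, that the sets $E_j:=\{x:\nu(D_j(x))>v_j\}$ satisfy
$$\sum_j\varepsilon_j\mu(E_j)\le G\,\nu(\mathbb R^d),\qquad G:=C(d,\lambda)\,g\Big(1+\log\frac1g\Big).\tag{8}$$
Split the indices into residue classes modulo the least $L$ with $\lambda^L\le g/2$. It then suffices to prove the bound $Cg\,\nu(\mathbb R^d)$ under the assumption $\varepsilon_{j+1}\le g\varepsilon_j/2$.

We select balls in stages $j=1,2,\dots$. A point $x\in E_j$ is *settled* by a ball $D$ selected at a stage $i\le j$ if

(i) $i<j$ and $x\in D$, or

(ii) $D_j(x)$ meets $D$ and has at least half the radius of $D$.

At stage $j$, as long as $E_j$ has unsettled points, select a ball $D_j(x)$ with unsettled $x\in E_j$ whose radius is at most twice the infimum of the radii of all such balls. This infimum is positive, because $\nu$ is finite and has no atoms. By (ii), the balls selected at stage $j$ are disjoint. Each has $\nu$-measure greater than $v_j$, so the stage ends after finitely many steps.

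No point $z$ lies in more than $\gamma$ selected balls. Indeed, let two of them, with centers $x,x'$, contain $z$. They belong to different stages. The later one has the smaller radius, and its center is outside the earlier one. Hence $\|x-x'\|>\max\{\|x-z\|,\|x'-z\|\}$. So $x-z$ and $x'-z$ are nonzero and, by Lemma 1b, lie in different cones.

Let $D$ be selected at stage $i$ and have radius $r$. The points that it settles by (i) contribute at most $\sum_{j>i}\varepsilon_j\delta_i\le gv_i$ to the left side of (8). If $r<\infty$, a ball as in (ii) contains a ball of radius $r/2$ lying within distance $2r$ of the center of $D$. So there is a set of at most $C$ rational points, depending only on $D$, that meets the interior of every such ball. For $r=\infty$ one point suffices. By (5), the points settled by (ii) contribute at most $C\sum_{j\ge i}\varepsilon_jg\delta_j\le Cgv_i$. Since $v_i<\nu(D)$, summation over the selected balls proves (8).

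In the second step we introduce the quantiles
$$\xi_j(x,t):=\inf\{y\ge0:P\{Y>y,\ X\in D_j(x)\}\le t\}$$
and set $T_j(x):=\int_0^1\xi_j(x,\tau v_j)\,d\tau$. Since $\xi_j(x,t)\le T_j(x)$ for $t\ge v_j$, the left side of (6) equals
$$\int_0^\infty(\xi_j(x,t)-T_j(x))_+\,dt\le\int_0^{v_j}\xi_j(x,t)\,dt=v_jT_j(x).$$
Apply (8) to $\nu=P\{Y>y,X\in\cdot\}$ with $\tau v_j$ in place of $v_j$, and integrate against $2y\,dy$. This gives
$$\sum_j\varepsilon_j\int\xi_j(x,\tau v_j)^2\mu(dx)\le G\,\mathbf EY^2/\tau.$$
Minkowski's inequality and $\int_0^1\tau^{-1/2}d\tau=2$ yield (7). □

**Lemma 4.** *Let $Y\ge0$ and $\mathbf EY^2<\infty$. For $N\in\mathbb N$ and $\kappa>0$ there is a random variable $R_{N,\kappa}\ge0$ with $\mathbf ER_{N,\kappa}\le C\,\mathbf EY^2$ such that, on $\Omega_{N,\kappa}$,*
$$\int m_{n,k}^2\,d\mu\le C\Big(1+\frac{\kappa^2}{k^2}\Big)\Big(\frac1N\sum_{i=1}^{2N}Y_i^2+R_{N,\kappa}\Big)\qquad(N\le n\le2N,\ 1\le k\le n).\tag{9}$$
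*If $\kappa_j^2/N_j$ is nonincreasing and $\inf_j\kappa_{j+1}/\kappa_j>1$, then $\sum_j\mathbf ER_{N_j,\kappa_j}<\infty$.*

*Proof.* Let $w=\kappa^2/N$ and define the nonrandom radius
$$\rho(x):=\inf\{\|z-x\|:z\in\mathbb Q^d,\ s(z,x)\ge(\gamma+1)w\}\in[0,\infty].$$
For $l\in\mathbb Z$ put
$$\delta=2^lw,\qquad v=2^{-l/2}/N,\qquad g=\min\{1,2^{-l}\},\qquad D^{(l)}(x)=B_\delta(x)\cap S_{x,\rho(x)}.$$
Then $\varepsilon=v/\delta=2^{-3l/2}\kappa^{-2}$. A rational interior point $z$ of $D^{(l)}(x)$ satisfies $s(z,x)\le\min\{\delta,(\gamma+1)w\}$, so (5) holds by Lemma 1a. Let $T^{(l)}$ be the function supplied by Lemma 3, and set
$$Z_i^{(l)}(x):=(Y_i-T^{(l)}(x))_+1_{\{X_i\in D^{(l)}(x)\}}.$$
For $\delta<2$ let $G_l(x)$ be the event that $B_{\delta/2}(x)$ contains fewer than $N\delta/4$ of $X_1,\dots,X_N$. Chebyshev's inequality gives $P(G_l(x))\le8/(N\delta)$. Define
$$R_{N,\kappa}:=\sum_{l:\,2^lw<2}\int\Big[T^{(l)}(x)^21_{G_l(x)}+\frac1{\kappa^2}\sum_{\substack{i,i'\le2N\\i\ne i'}}Z_i^{(l)}(x)Z_{i'}^{(l)}(x)\Big]\mu(dx).$$

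By pairwise independence and (6), the expectation of the bracket is at most
$$\Big(\frac8{N\delta}+\frac{4N^2v^2}{\kappa^2}\Big)T^{(l)}(x)^2=12\cdot2^{l/2}\,\varepsilon\,T^{(l)}(x)^2.$$
For each fixed $l$ apply (7), either to the single pair $(N,\kappa)$ or to the sequence $(N_j,\kappa_j)$. Both assertions on expectations follow, because
$$\sum_{l\in\mathbb Z}2^{l/2}\min\{1,2^{-l}\}(1+\max\{l,0\})<\infty.$$

We now prove (9) on $\Omega_{N,\kappa}$. Jensen's inequality gives
$$m_{n,k}(x)^2\le\frac1k\sum_{i\le n}Y_i^21_{A_i}(x).\tag{10}$$
If $k>\kappa^2/2$, then (9) follows from (10) and (4). So let $k\le\kappa^2/2$. Denote by $r(x)$ the distance from $x$ to its $k$-th nearest neighbor, and let $\Delta(x):=\mu(S_{x,r(x)})$. Lemma 2 gives $r(x)\le\rho(x)$.

If $\Delta(x)\le4k/N$, all $k$ neighbors of $x$ lie in $B_{4k/N}(x)$. By (10) and Lemma 1c, these $x$ contribute at most $4\gamma N^{-1}\sum_{i\le2N}Y_i^2$ to the integral.

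For any other $x$ choose $l$ such that $\delta=2^lw$ satisfies $\delta/2<\Delta(x)\le\delta$. Then $\delta<2$, and all $k$ neighbors lie in $D^{(l)}(x)$. The ball $B_{\delta/2}(x)$ contains fewer than $k<N\delta/4$ of $X_1,\dots,X_n$, so $G_l(x)$ occurs. Squaring the inequality
$$m_{n,k}(x)\le T^{(l)}(x)+\frac1k\sum_{i\le n}Z_i^{(l)}(x)1_{A_i}(x)$$
we obtain
$$m_{n,k}(x)^2\le2T^{(l)}(x)^21_{G_l(x)}+\frac2{k^2}\sum_{\substack{i,i'\le2N\\i\ne i'}}Z_i^{(l)}(x)Z_{i'}^{(l)}(x)+\frac2{k^2}\sum_{i\le n}Y_i^21_{A_i}(x).$$
The first two terms have integral at most $2(1+\kappa^2/k^2)R_{N,\kappa}$. The last one does not depend on $l$, and by (4) its integral is at most $C(\kappa^2/k^2)N^{-1}\sum_{i\le2N}Y_i^2$. □

*Proof (of Theorem 2, sufficiency).* Each of the three conditions implies $\liminf k_n/n^{1/4}>0$; in c) this follows from $nk_n^{-4}\le\sum_ik_i^{-4}$.

Fix $L>0$. Let $J_n'$ be the error for the responses $Y_i1_{\{|Y_i|\le L\}}$. By Theorem 1, $J_n'\to0$ a.s. and in the mean. Let $\tilde m_n$ be the estimate for the responses $|Y_i|1_{\{|Y_i|>L\}}$, and let $\eta_L:=\mathbf E\{Y^21_{\{|Y|>L\}}\}$. Then
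$$J_n\le3J_n'+3\int\tilde m_n^2\,d\mu+3\eta_L.$$
We apply Lemma 4 to $\tilde m_n$.

a) Let $k_n\ge cn^{1/2}$, and take $N=n$, $\kappa=n^{1/2}$. Then $\mathbf E\int\tilde m_n^2d\mu\le C(1+c^{-2})\eta_L$. Let $L\to\infty$.

b) Let $k_n\ge cn^{1/4}$, and take $N=n$, $\kappa=\Lambda n^{1/4}$. By (3), (9) and Markov's inequality, for $u>0$,
$$P\Big\{\int\tilde m_n^2\,d\mu>u\Big\}\le6\gamma\Lambda^{-4}+C(1+\Lambda^2/c^2)\eta_L/u.$$
Let $L\to\infty$ and then $\Lambda\to\infty$.

c) By Cauchy's condensation test, $t_j:=2^j/k_{2^j}^4$ is summable. So is $\tau_j:=\sum_it_i2^{-|i-j|/2}$, which satisfies $\tau_j\ge t_j$ and $2^{-1/2}\le\tau_{j+1}/\tau_j\le2^{1/2}$. Take $N_j=2^j$ and $\kappa_j=(2^j/\tau_j)^{1/4}$. Then
$$2^{1/4}\le\kappa_{j+1}^2/\kappa_j^2\le2^{3/4},\qquad\kappa_j\le k_n\quad(n\ge N_j).$$
By (3) and the Borel-Cantelli lemma, a.s. $\Omega_{N_j,\kappa_j}$ occurs for all large $j$. By Lemma 4, $R_{N_j,\kappa_j}\to0$ a.s. Etemadi's strong law for the pairwise independent variables $Y_i^21_{\{|Y_i|>L\}}$, together with (9), now gives
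$$\limsup_{n\to\infty}\int\tilde m_n^2\,d\mu\le C\eta_L\quad\text{a.s.}$$
Let $L\to\infty$ through the integers. □

## 4 Inconsistent nearest neighbor estimates

A familiar way to obtain pairwise independent signs is to mix constant sign vectors with balanced ones. We apply it to the binary digits of the predictors, using the constant vectors to isolate a marked observation. Dyadic intervals are half-open subintervals of $[0,1)$, and $|I|$ denotes Lebesgue measure.

**Lemma 5.** *Let $1\ge b_1>b_2>\cdots$ be integer powers of $2$, let $n_j\in\mathbb N$ satisfy $n_jb_j\ge1$, and put $q_j:=(4n_jb_j)^{-2}$. Let $U,\zeta_1,\zeta_2,\dots$ be independent, with $U$ uniform on $[0,1)$ and $\zeta_j$ Bernoulli with parameter $q_j$. There are pairwise independent copies $(U_i,\zeta_{i1},\zeta_{i2},\dots)$, $i\in\mathbb N$, of this sequence and a filtration $(\mathscr F_j)$ with the following property.*

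*For a union $I$ of dyadic intervals of length $b_j$, let $F_j(I)$ be the event that some dyadic subinterval of $I$ of length $b_j/2$ contains exactly one $U_i$ with $i\le n_j$, and that $\zeta_{ij}=1$ for this $i$. Then $F_j(I)\in\mathscr F_{j+1}$ and*
$$P(F_j(I)|\mathscr F_j)\ge1-\exp(-q_jM_j(I)/4),\tag{11}$$
*where $M_j(I)$ is $\mathscr F_j$-measurable, $0\le M_j(I)\le\#\{i\le n_j:U_i\in I\}$ and $\mathbf EM_j(I)\ge n_j|I|/2$.*

*Proof.* We generate the first binary digits of all $U_i$, then their second digits, and so on, coding digits as signs. The step that halves the intervals of length $b_j$ is called stage $j$, and $\mathscr F_j$ is generated by everything drawn before it. At all other steps the signs are fair and independent.

At stage $j$, first draw independent Bernoulli marks $\zeta_{ij}$ with parameter $q=q_j$, independently of the past. Group the indices $i\le n_j$ according to the dyadic interval of length $b_j$ determined by their earlier digits. Signs in different groups are drawn independently. In a group of size $N$ with $2\le N\le q^{-1/2}$ use the following rule.

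- If exactly one index is marked, it gets a fair sign, and all the others share one further independent fair sign.
- If two or more are marked, all signs are fair and independent.
- If none is marked, the signs are fair with pairwise correlation $-r$, where $r:=(N-2)q/(1-q)$.

The last choice is possible. We have $r\le(N-2)/(N^2-1)\le1/N$, while a uniformly chosen sign vector with sum in $\{-1,0,1\}$ has pairwise correlation at most $-1/N$. A mixture of this vector with independent signs gives $-r$. All remaining indices get independent fair signs.

Given the past and all marks of the stage, every sign is fair. Consider two indices in a group to which the rule applies, and condition on the past and on their own two marks. If one of them is marked, their signs are uncorrelated. If neither is marked, the correlation is
$$-r(1-q)^{N-2}+(N-2)q(1-q)^{N-3}=0.$$
Uncorrelated fair signs are independent. Thus, at every step and for any two indices, the new signs and marks have the required product law conditionally on the whole past. Induction over the steps gives pairwise independence and the stated distribution.

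A group of size $1\le N\le q^{-1/2}$ has $Nq\le q^{1/2}\le1/4$. Given $\mathscr F_j$, it produces a marked point alone in its half interval with probability at least $\frac12Nq(1-q)^{N-1}\ge Nq/4$. So (11) holds if $M_j(I)$ is the number of $i\le n_j$ with $U_i\in I$ whose group has size at most $q^{-1/2}=4n_jb_j$.

Given $U_i$, the expected size of the group of $i$ is $1+(n_j-1)b_j\le2n_jb_j$, by pairwise independence. Markov's inequality gives $\mathbf EM_j(I)\ge n_j|I|/2$. □

*Proof (of Theorem 2, necessity).* With positive numbers $y_j$ to be chosen, set
$$X_i:=(U_i,0,\dots,0),\qquad Y_i:=\sup_jy_j\zeta_{ij}.$$
Then (1) holds, $Y$ is independent of $X$, and $\mathbf EY^2\le\sum_jq_jy_j^2$. This sum will be finite, so $m$ is a finite constant, and it suffices to make $\int m_n^2d\mu$ large.

A point that is alone in an interval of length $b_j/2$ is the nearest neighbor of all points of an interval of length $b_j/4$. Therefore
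$$\int m_{n_j}^2\,d\mu\ge\frac{b_jy_j^2}{4k_{n_j}^2}\qquad\text{on }F_j:=F_j([0,1)).\tag{12}$$
Put $p_j:=n_jq_j=1/(16n_jb_j^2)$ and $\pi_j:=M_j([0,1))/n_j$. Then $0\le\pi_j\le1$ and $\mathbf E\pi_j\ge1/2$. If $p_j\le1$, (11) gives
$$P(F_j|\mathscr F_j)\ge p_j\pi_j/8,\qquad P(F_j)\ge p_j/16.\tag{13}$$

a) Let $\liminf k_n/n^{1/2}=0$. Take $b_j=2^{-j}$ and increasing $n_j$ with $n_jb_j/k_{n_j}^2\ge4^j$. Then $n_jb_j\ge1$ and $p_j\le1$. With $y_j^2=2^{-j}/q_j$ we have $\mathbf EY^2\le1$, while (12) and (13) give $\mathbf E\int m_{n_j}^2d\mu\ge2^j/64$.

For b) and c) we shall choose $n_j$, $\theta_j\in(0,1]$ and $\Lambda_j\to\infty$ such that
$$n_1\theta_1\ge1,\qquad n_{j+1}\theta_{j+1}\ge4n_j\theta_j,\qquad\sum_j\Lambda_j\theta_j^{3/2}k_{n_j}^2n_j^{-1/2}<\infty.\tag{14}$$
Given these, let $b_j$ be the power of $2$ with $1\le b_j^2n_j\theta_j<4$, and let $y_j^2=\Lambda_jk_{n_j}^2/b_j$. The assumptions of Lemma 5 hold, and $\theta_j/64<p_j\le\theta_j/16$. Moreover, $q_jy_j^2$ is at most the $j$-th term of the series in (14), so $\mathbf EY^2<\infty$. By (12), $\int m_{n_j}^2d\mu\ge\Lambda_j/4$ on $F_j$.

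b) Let $\liminf k_n/n^{1/4}=0$. Take $\theta_j=1$, $\Lambda_j=j$, and $n_{j+1}\ge4n_j$ with $k_{n_j}^2n_j^{-1/2}\le2^{-j}$. Then (14) holds and $P(F_j)\ge2^{-10}$. Hence $J_n$ does not tend to zero in probability.

c) Let $(k_n)$ be nondecreasing with $\sum k_n^{-4}=\infty$. Then $t_i:=\min\{1,2^i/k_{2^i}^4\}$ is not summable. Put $\sigma_i:=1+t_1+\dots+t_i$ and, provisionally,
$$n_i=2^i,\qquad\theta_i=t_i/\sigma_i,\qquad\Lambda_i=\sigma_i^{1/4}.$$
By the Abel-Dini theorem, $\sum\theta_i=\infty$, while the series in (14) is bounded by $\sum t_i\sigma_i^{-5/4}<\infty$.

We thin the sequence. Keep the first index, and after a kept index $i$ keep the first $i'>i$ with $2^{i'}\theta_{i'}\ge4\cdot2^i\theta_i$. The terms skipped after $i$ have sum at most $4\theta_i$. So infinitely many indices are kept, and their $\theta_i$ have infinite sum. After dropping finitely many and renumbering, we have (14) and $\sum p_j=\infty$.

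For each $r$, the ratio $\sum_{j\le r}p_j\pi_j/\sum_{j\le r}p_j$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Consequently $\sum p_j\pi_j=\infty$ with probability at least $1/3$. By (13) and Lévy's conditional Borel-Cantelli lemma, infinitely many $F_j$ occur a.s. on this event. Thus $P\{\limsup J_n=\infty\}\ge1/3$. □

**Corollary 1.** *Let $k_n/n\to0$, and consider all pairwise independent samples with (1) and $\mathbf E|Y|<\infty$. The error $\int|m_n-m|\,d\mu$ tends to zero in probability for all of them if and only if $\liminf k_n/n^{1/2}>0$. For nondecreasing $(k_n)$, it tends to zero a.s. for all of them if and only if $\sum k_n^{-2}<\infty$. For no choice of $(k_n)$ does its mean tend to zero for all of them.*

*Proof.* For $Y\ge0$ and $N\le n\le2N$, (4) gives
$$\int m_{n,k}\,d\mu\le C\Big(1+\frac{\kappa^2}k\Big)\frac1N\sum_{i\le2N}Y_i\qquad\text{on }\Omega_{N,\kappa}.$$
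Use this in place of (9). Take $N=n$, $\kappa=\Lambda n^{1/4}$ for convergence in probability, and $N_j=2^j$, $\kappa_j^2=k_{2^j}$ for a.s. convergence.

For necessity, note that $\mathbf EY\le\sum q_jy_j$ and that $\int m_{n_j}d\mu\ge b_jy_j/(4k_{n_j})$ on $F_j$. The preceding proof therefore applies with $y_j^2$ replaced by $y_j$ and $k_n^2$ by $k_n$. The assumption in its part a) becomes $\liminf k_n/n=0$, which always holds. □

## 5 Nadaraya-Watson estimates under pairwise independence

We now drop assumption (1). Let $K(x)=H(\|x\|)$, where $H:\mathbb R_+\to\mathbb R_+$ is nonincreasing, has compact support and satisfies $H(+0)>0$. The naive, Epanechnikov and quartic kernels are examples. With $0/0:=0$, let
$$m_n(x):=\frac{\sum_{i\le n}Y_iK((x-X_i)/h_n)}{\sum_{i\le n}K((x-X_i)/h_n)}.$$

**Theorem 3.** *Let $h_n\to0$ and $nh_n^d\to\infty$.*

*a) For every pairwise independent sample with $\mathbf EY^4<\infty$ one has $\mathbf EJ_n\to0$.*

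*b) Let $\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\varphi(y)/y^4\to0$ as $y\to\infty$. There is a pairwise independent sample, with $X$ discrete and unbounded, $\mathbf EY^2<\infty$ and $\mathbf E\varphi(|Y|)<\infty$, for which $J_n$ does not tend to zero in probability.*

*Proof.* a) First let $Y$ be bounded, and put $e_n(x):=\mathbf EK((x-X)/h_n)$. We use two facts valid for every $\mu$ and $\mu$-almost all $x$. By Greblicki, Krzyżak and Pawlak (1984),
$$\mathbf E\{YK((x-X)/h_n)\}/e_n(x)\to m(x).$$
By Devroye (1981), $\liminf_{r\to0}\mu(S_{x,r})/r^d>0$, and hence $ne_n(x)\to\infty$. After division by $ne_n(x)$, the numerator and the denominator of $m_n(x)$ have variances $O(1/(ne_n(x)))$. Thus $m_n(x)\to m(x)$ in probability, and bounded convergence gives $\mathbf EJ_n\to0$.

By the truncation used in Section 3, it remains to prove
$$\mathbf E\int m_n^2\,d\mu\le C(\mathbf EY^4)^{1/2},\tag{15}$$
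where $C$ now depends on $d$ and $K$. Choose $r>0$ with $H(r)>0$, and partition $\mathbb R^d$ into a grid of cubes $A$ of diameter $rh_n$. Let $H$ vanish beyond $r'$, and let $A^*$ be the closed $r'h_n$-neighborhood of $A$. Every point lies in at most $C$ of the sets $A^*$. Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$.

If $\mu_n(A)\ge\mu(A)/2$, Jensen's inequality gives
$$\int_Am_n^2\,d\mu\le\frac Cn\sum_{i\le n:\,X_i\in A^*}Y_i^2.$$
Otherwise $\mu(A)\le2|\mu_n(A)-\mu(A)|$, and on $A$ we use $m_n^2\le(\sum_{i\le n:\,X_i\in A^*}Y_i^4)^{1/2}$. By the Cauchy-Schwarz inequality,
$$\int m_n^2\,d\mu\le\frac Cn\sum_{i\le n}Y_i^2+C\Big(n\sum_A|\mu_n(A)-\mu(A)|^2\Big)^{1/2}\Big(\frac1n\sum_{i\le n}Y_i^4\Big)^{1/2}.$$
Pairwise independence gives $n\sum_A\mathbf{Var}\{\mu_n(A)\}\le1$. A second application of the Cauchy-Schwarz inequality proves (15).

b) We may assume $\varphi(y)\ge y^2$. Choose strictly decreasing powers of two $b_j\le2^{-j}$ so small that $y_j:=(j/b_j)^{1/2}$ satisfies
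$$\sum_j2^jj^2\varphi(y_j)/y_j^4<\infty.$$
Apply Lemma 5 with $n_j=2^{-j}b_j^{-2}$, so that $q_j=4^jb_j^2/16$. Let $I_j:=[2^{-j},2^{1-j})$, and set $Y_i:=y_j\zeta_{ij}$ if $U_i\in I_j$. Then
$$\mathbf E\varphi(Y)\le\varphi(0)+\sum_j2^{-j}q_j\varphi(y_j)<\infty.$$

Divide each $I_j$ into dyadic intervals of length $b_j/2$. Assign to all these intervals points of $\mathbb R^d$ with mutual distances greater than $r'\sup_nh_n$. Let $X_i$ be the point assigned to the interval containing $U_i$. On $F_j(I_j)$ the estimate $m_{n_j}$ equals $y_j$ at an atom of mass $b_j/2$, so $\int m_{n_j}^2d\mu\ge j/2$.

It remains to bound $P(F_j(I_j))$ from below. Put $a_j:=n_j|I_j|\ge1$, so that $q_ja_j=1/16$. We have $\mathbf EM_j(I_j)\ge a_j/2$ and, by pairwise independence, $\mathbf EM_j(I_j)^2\le a_j^2+a_j\le2a_j^2$. The Paley-Zygmund inequality gives $P\{M_j(I_j)\ge a_j/4\}\ge1/32$. By (11),
$$P(F_j(I_j))\ge(1-e^{-1/256})/32\quad\text{for all }j.$$
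Since $\int m^2d\mu<\infty$, the assertion follows. □

*Remark 2.* The example in b) works for every bounded bandwidth sequence. For kernels as above it also applies to the semirecursive estimate and to the estimate with truncated denominator in Theorem 6b,c of Walk (2010), since both are at least a constant multiple of $y_j$ at the exceptional atom. In the example, $m_n(x)$ is simply the mean of the responses observed at the atom $x$. By Etemadi's theorem it converges a.s. to $m(x)$ at every atom, although the $L_2$ error does not tend to zero even in probability.
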